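# Nonlinear rescaling vs. Bregman distances: which multipliers methods converge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many convergence proofs for nonquadratic multipliers methods and interior prox methods rest on a Fejér type inequality, which is secured by two-sided bounds on the transformation. We prove that this inequality is necessary when the scaling parameter may vary from step to step.

Consider a prox method whose kernel acts blockwise, is $C^2$ near the diagonal, and has a positive definite, non-flat local metric. Either its steps satisfy the Fejér inequality for a Bregman distance, or it cycles on a finite-dimensional strongly monotone problem, with periodic scaling parameters. In the first case it converges on every continuous strongly monotone problem, provided that the Bregman function is continuous up to the boundary and the parameters stay away from zero.

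Among Nonlinear Rescaling (NR) methods, only those with the dynamic scaling of Tseng and Bertsekas are flat. For these we prove a dichotomy on convex programs. If the normalized transformation satisfies $1-t\le\psi'(t)\le\sqrt{1+t^2}-t$, then the distance to a dual solution never increases. Otherwise, with geometrically increasing parameters, it can grow by a factor exponential in the number of constraints.

**Key words.** nonlinear rescaling – multipliers method – interior prox method – Bregman distance – complementarity problem – Log-Sigmoid transformation

## 1. Introduction

Polyak [12] proposed to turn the smoothing functions used for complementarity problems, such as the Log-Sigmoid (LS) function [5], into multipliers methods. He noted that the resulting Fermi–Dirac kernel lacks the properties required by the convergence proofs for a common scaling parameter. He therefore used the dynamic scaling of Tseng and Bertsekas [17].

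This raises a basic question. Are such properties needed only by the proofs, or also by the methods?

The known conditions are sufficient ones. For Bregman kernels the main tool is the three point identity [6], [7]. For first order $\varphi$-divergences with $\varphi''(1)=1$ one assumes
$$1-1/t\le\varphi'(t)\le\ln t,$$
see [9], [16]. For second order divergences one adds a sufficiently large quadratic term [3], [4], [13]. Auslender and Teboulle [2] unified these cases by postulating an *induced proximal distance* that satisfies a Fejér inequality. Recent complexity analyses use the same kind of inequality [11]. For convex optimization, subsequential convergence is known under weaker assumptions [12], [14].

The closest earlier converse that we know is due to Alvarez, Bolte and Brahic [1]. They characterized Hessian metrics by the existence of certain Lyapunov functions for gradient flows. The absence of such a function, however, does not by itself make a method fail.

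Our first contribution is Theorem 1. If a non-flat kernel violates the Bregman form of the Fejér inequality, even slightly and at one triple of points, then the method cycles on a strongly monotone problem for some periodic choice of the scaling parameter. This gives an explicit necessary and sufficient condition for convergence. In particular, the bounds displayed above cannot be weakened for monotone problems with variable parameters.

Our second contribution is Theorem 2, which treats the one flat scaling rule, namely the rule of [12], [17]. There the same condition separates the dimension-free bounds of the Quadratic Prox method from exponential growth in the dimension. The LS transformation of [12] violates the condition under every scaling rule. Under dynamic scaling it is enough to move its quadratic branch to the origin.

We construct the iterates first and then interpolate the problem. This device is familiar from [8], [15]. The new part is the construction of the iterates from a single violated inequality.

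The paper is organized as follows. The methods are defined in Sect. 2. The condition and Theorem 1 are stated in Sect. 3. Sects. 4 and 5 contain three lemmas, and Sect. 6 proves Theorem 1. Dynamic scaling is treated in Sect. 7, and particular transformations in Sect. 8.

## 2. Statement of the problem and basic assumptions

Let $f$ be convex and $c_1,\dots,c_m$ concave, all differentiable. We consider
$$(\mathcal P)\qquad \min\{f(x)\mid c_i(x)\ge0,\ i=1,\dots,m\},$$
with dual function $d(\lambda)=\inf_x\{f(x)-(\lambda,c(x))\}$.

A *transformation* is a $C^2$ function $\psi$ on an open interval containing $[0,\infty)$ such that

**A1.** $\psi(0)=0$, $\psi'>0$, $\psi'(0)=1$, and $\psi'(t)\to0$ as $t\to\infty$;

**A2.** $\psi''<0$, $\psi''(0)=-1$, and $\psi$ is $C^3$ near $0$.

The normalization $\psi''(0)=-1$ only changes the units of the scaling parameter. A *scaling rule* is a positive $C^2$ function $\pi$ on $(0,\infty)$. Given $\lambda^0>0$ and parameters $k_s>0$, the NR method is
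$$x^s=\operatorname{argmin}_x\Big\{f(x)-\sum_i\frac{\lambda_i^{s-1}}{k_i^s}\,\psi\big(k_i^sc_i(x)\big)\Big\},\qquad k_i^s=k_s\pi(\lambda_i^{s-1}),\tag{1}$$
$$\lambda_i^s=\lambda_i^{s-1}\psi'\big(k_i^sc_i(x^s)\big).\tag{2}$$
*Common scaling* is $\pi=1$, and *dynamic scaling* is $\pi(u)=1/u$.

Put $\varphi'=-(\psi')^{-1}$ and
$$p(u,v)=\varphi'(v/u)/\pi(u).\tag{3}$$
Then (2) reads $p(\lambda^{s-1},\lambda^s)+k_sc(x^s)=0$, where $p$ acts on each coordinate. Also $-c(x^s)\in\partial d(\lambda^s)$.

More generally, let $U$ be an open convex set in a Euclidean space. A *kernel* is a map $p$ from a set $\Omega\subset U\times U$ to that space such that

**K1.** $\Omega$ contains a neighborhood of the diagonal on which $p$ is $C^2$, and $p(u,u)=0$;

**K2.** the *local metric* $G(u)=\partial_vp(u,u)$ is symmetric and positive definite.

For a monotone operator $T$ we seek $\lambda^*\in\bar U^m$ with $(T(\lambda^*),\lambda-\lambda^*)\ge0$ for all $\lambda\in\bar U^m$. For $U=(0,\infty)$ this is a complementarity problem. The prox method is
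$$p(\lambda^{s-1},\lambda^s)+k_sT(\lambda^s)=0,\tag{4}$$
where $p$ acts on each of the $m$ blocks. Our positive statements concern any sequence that satisfies (1)–(2) or (4). If $p(u,\cdot)$ is monotone, as in (3), and $T$ is strongly monotone, then each step is unique.

We call $p$ *flat* if $(G(u+t\xi)\xi,\xi)$ is independent of $t$ for all $u$ and $\xi$. For the kernel (3),
$$G(u)=1/(u\pi(u)).$$
Hence dynamic scaling is, up to a constant factor, the only flat rule.

## 3. The Bregman condition

We say that $p$ satisfies the *Bregman condition* if $G=\nabla^2h$ for some function $h$ on $U$, and
$$(p(u,v),z-v)\le D(z,u)-D(z,v)\qquad\text{for all }(u,v)\in\Omega,\ z\in U.\tag{5}$$
Here $D(z,u)=h(z)-h(u)-(\nabla h(u),z-u)$. On $U^m$ we sum $D$ over the blocks.

The sufficiency of this condition is classical, see [2].

**Proposition 1.** *Let the Bregman condition hold, and let $h$ extend continuously to $\bar U$.*

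1) *If $T$ is continuous and strongly monotone and $\inf k_s>0$, then (4) converges to $\lambda^*$.*

2) *For the method (1)–(2) and any dual solution $\lambda^*$, the distance $D(\lambda^*,\lambda^s)$ does not increase, and*
$$d(\lambda^*)-d(\lambda^s)\le D(\lambda^*,\lambda^0)/(k_1+\dots+k_s).$$

*Proof.* By continuity, (5) holds for $z\in\bar U$. If $\mu$ is the modulus of $T$, then
$$\mu k_s\|\lambda^s-\lambda^*\|^2\le k_s(T(\lambda^s),\lambda^s-\lambda^*)\le D(\lambda^*,\lambda^{s-1})-D(\lambda^*,\lambda^s).$$
Summation proves 1).

For 2), concavity gives $k_s(d(z)-d(\lambda^s))\le D(z,\lambda^{s-1})-D(z,\lambda^s)$. The choice $z=\lambda^{s-1}$ shows that $d(\lambda^s)$ does not decrease. Now take $z=\lambda^*$ and sum. ∎

**Proposition 2.** *For $U=(0,\infty)$ the Bregman condition is equivalent to*
$$\frac1v\int_u^v tG(t)\,dt\le p(u,v)\le\int_u^vG(t)\,dt,\qquad(u,v)\in\Omega.\tag{6}$$

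*Proof.* Choose $h$ with $h''=G$. Then (5) reads $p(u,v)(z-v)\le\int_u^v(z-t)G(t)\,dt$. Both sides are affine in $z$. The limits $z\to0$ and $z\to\infty$ give the two bounds, and together they imply the inequality for every $z>0$. ∎

Our main result is the converse.

**Theorem 1.** *Let $p$ be a non-flat kernel that violates the Bregman condition. Then there are $m$, a Lipschitz continuous and strongly monotone operator $T$ on the whole space, and a periodic sequence $k_s>0$ for which (4) has a nonconstant periodic solution in $U^m$.*

For (3), the function $h$ is continuous at $0$ exactly when $\int_0^1du/\pi(u)<\infty$. We obtain the following criterion.

**Corollary 1.** *Let $u\pi(u)$ be nonconstant and $\int_0^1du/\pi(u)<\infty$. The method (3)–(4) converges on all continuous strongly monotone complementarity problems, for all starting points and all $k_s$ bounded away from zero, if and only if (6) holds.*

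## 4. Two reductions

For a smooth path $X$ in $U$ and $z\in U$, put
$$W_z(X)=\int(G(X)\dot X,X-z)\,dt.$$
This does not depend on the parametrization.

**Lemma 1.** *If the Bregman condition fails, then there are $(u,v)\in\Omega$, $z\in U$, and a smooth path $X$ from $v$ through $z$ to $u$ such that*
$$W_z(X)+(p(u,v),v-z)=-\theta<0.\tag{7}$$

*Proof.* Suppose that no such data exist. Take $u=v=z$ and traverse loops in both directions. Then $W_z$ vanishes on all loops through $z$, so $X\mapsto G(X)(X-z)$ is a gradient field. Symmetry of its Jacobian gives
$$\sum_i(\partial_lG_{ji}-\partial_jG_{li})(X)\,(X_i-z_i)=0\qquad\text{for all }X,z\in U.$$
Since $z$ is arbitrary, $\partial_lG_{ij}$ is totally symmetric. As $U$ is convex, $G=\nabla^2h$ for some $h$.

Now $G(X)(X-z)=\nabla_XD(z,X)$. Hence $W_z=D(z,u)-D(z,v)$ on every path from $v$ to $u$, and the failure of (7) gives (5). ∎

Fix $N\ge2$. An $N$-periodic sequence $X_a\in U$ with $(X_{a-1},X_a)\in\Omega$ defines the $N\times N$ matrix
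$$A(a,b)=(p(X_{a-1},X_a),X_b-X_a).\tag{8}$$
Let $\mathcal C_N$ be the closed convex cone generated by these matrices.

**Lemma 2.** 1) *For every $N$-periodic sequence $y_a$ in a Hilbert space, the matrix $(y_a-y_{a-1},y_b-y_a)$ belongs to $\mathcal C_N$.*

2) *Suppose that $A\in\mathcal C_N$ and $w_a>0$ satisfy*
$$w_aA(a,b)+w_bA(b,a)>0\qquad\text{for all }a\ne b.\tag{9}$$
*Then the conclusion of Theorem 1 holds with $k_a=1/w_a$.*

*Proof.* 1) By expanding in an orthonormal basis, we may assume that $y_a$ is scalar. Take $X_a=z+\varepsilon y_a\xi$ with $(G(z)\xi,\xi)=1$. Divide (8) by $\varepsilon^2$ and let $\varepsilon\to0$.

2) The inequalities are strict, so we may replace $A$ by a finite combination of matrices (8) with positive rational coefficients. Clear the denominators and repeat each block according to its coefficient. Then $A$ is the matrix (8) of a sequence $\lambda^a\in U^m$.

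Put $t_a=-w_ap(\lambda^{a-1},\lambda^a)$. Inequality (9) says that $(t_a-t_b,\lambda^a-\lambda^b)>0$. Hence the points $\lambda^a$ are distinct, and $\lambda^a\mapsto\lambda^a-\varepsilon t_a$ has Lipschitz constant less than one for small $\varepsilon>0$.

By Kirszbraun's theorem [10], this map has an extension $\Phi$ to the whole space with the same Lipschitz constant. The operator $T=(I-\Phi)/\varepsilon$ is Lipschitz and strongly monotone, and $T(\lambda^a)=t_a$. ∎

## 5. A property of non-flat kernels

To obtain (9) near the step from $u$ to $v$, we will make the weights $w_a$ decrease there. In a cycle they must increase again. This is the only place where non-flatness is needed.

For a non-flat kernel we can choose a segment $u_0+[0,1]\xi\subset U$ on which
$$g(t)=(G(u_0+t\xi)\xi,\xi)$$
is strictly decreasing. A *pulse* is a smooth, compactly supported function $q:\mathbb R\to[0,1]$. Put
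$$\sigma_q(\tau)=\int g(q(t))\,\dot q(t)\,[q(t+\tau)+q(t-\tau)-2q(t)]\,dt.\tag{10}$$

**Lemma 3.** *For any $M,\delta>0$ there are pulses $q_1,\dots,q_J$ and $\nu>0$ such that $\sigma=\nu\sum_j\sigma_{q_j}$ satisfies*
$$\sigma(\tau)\ge M\tau^2\quad(0\le\tau\le1),\qquad\sigma(\tau)\ge-\delta\quad(\tau\ge1).$$

*Proof.* Let $\chi$ increase smoothly from $0$ to $1$, with $\dot\chi$ even, supported on $[-1,1]$, and strictly decreasing on $[0,1]$. Let $E(\tau)$ be the integral (10) with $\chi$ in place of $q$. Since $\chi(-t)=1-\chi(t)$,
$$E(\tau)=\int_0^1\dot\chi(t)\,[g(1-\chi(t))-g(\chi(t))]\int_0^\tau[\dot\chi(t-r)-\dot\chi(t+r)]\,dr\,dt.$$
For $0<t<1$ the first bracket is positive. The second is nonnegative, and positive for $0<r\le1$. Thus $E$ is nondecreasing, strictly increasing on $[0,1]$, and constant on $[2,\infty)$. Also $E(0)=E'(0)=0<E''(0)$.

Consequently $E(\tau)-E(\tau/2)$ is nonnegative, is at least $c\tau^2$ on $[0,1]$ for some $c>0$, and vanishes for $\tau\ge4$.

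Let $q_j(t)=\chi(t)-\chi((t-7j)/2)$. For $\tau\le7j-3$, the rise of $q_j$ contributes $E(\tau)$ to (10), and its fall contributes $-E(\tau/2)$. For $\tau\ge7j+3$ we have $\sigma_{q_j}=-2\int g(q_j)q_j\dot q_j=0$. Hence
$$\sigma_{q_j}(\tau)=E(\tau)-E(\tau/2)\qquad\text{for }\tau\notin(7j-3,7j+3).$$
The exceptional intervals are disjoint and lie in $(4,\infty)$. Moreover $|\sigma_{q_j}|\le4g(0)$.

With $\nu=M/(cJ)$ the first estimate holds, and $\sigma\ge-4g(0)M/(cJ)$ everywhere. It remains to take $J$ large. ∎

## 6. Proof of Theorem 1

We construct a continuous motion that closes up after one discrete step. Sampling it will give a matrix that satisfies (9).

**Step 1. The basic motion.** Let $\omega$ be the multiple of $\exp(-1/(1-4t^2))$, supported on $[-\frac12,\frac12]$, that has unit $L^2$ norm. Put
$$K(\tau)=\int\omega(t)\omega(t+\tau)\,dt,\qquad\kappa=-K'.$$
The function $K$ is smooth, even and log-concave. It is positive exactly on $(-1,1)$, with $K(0)=1$ and $K''(0)<0$. Therefore, for $\tau\ge0$,
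$$c\tau K(\tau)\le\kappa(\tau)\le C\tau,\qquad1-K(\tau)\ge c\min\{\tau^2,1\}.\tag{11}$$

Let $\varepsilon>0$ be small, $\eta=\varepsilon^{3/2}$, $\ell\ge10$, and $I=[0,\ell-\varepsilon]$. In this step all constants are independent of $\varepsilon$ and $\ell$.

Parametrize the path of Lemma 1 smoothly on $I$ as follows. It goes from $v$ to $z$ on $[0,\frac14]$ and rests at $z$ until $\ell-\frac14$. It then reaches $u$ at $\ell-\frac18$ and rests there. The two moving parts do not depend on $\varepsilon$ or $\ell$. Put
$$W(s)=\int_0^s(G(X)\dot X,X-z),\qquad\beta=\frac{\eta\theta}{2\ell},\qquad r(s)=\sqrt{1-2\eta W(s)-2\beta s}.$$
Then $r-1$, $\dot r$ and $\ddot r$ are $O(\eta)$, and $r\dot r+\eta\dot W=-\beta$.

In $L^2(\mathbb R/\ell\mathbb Z)$ let $\gamma(s)=\omega(\cdot-s)$ and $y(s)=r(s)\gamma(s)$. For $a,b\in I$ define
$$A_0(a,b)=(\dot y(a),y(b)-y(a))+\eta\,(G(X(a))\dot X(a),X(b)-X(a)).$$

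In (12) and (13), $\tau$ is $b-a$ reduced modulo $\ell$ to $[-\ell/2,\ell/2]$. If $\dot X(a)=0$ or $X(b)=z$, then
$$A_0(a,b)=\beta+r(a)r(b)\kappa(\tau)+\dot r(a)r(b)K(\tau).\tag{12}$$
This applies whenever $|\tau|\ge\frac12$.

For $|\tau|\le\frac12$ we have $\|X(b)-X(a)\|\le C|\tau|/\varepsilon$ and $|r(b)-r(a)|\le C\eta|\tau|/\varepsilon$. These bounds include pairs at opposite ends of $I$, for which $|\tau|\ge\varepsilon$. Hence $A_0(a,b)=\kappa(\tau)+O(\sqrt\varepsilon\,|\tau|)$. Together with (11) and (12), this gives, for small $\varepsilon$ and all $a,b$,
$$\big|A_0(a,b)-\kappa(\tau)-\beta\,\mathbf 1_{|\tau|>1/2}\big|\le\tfrac12|\kappa(\tau)|.\tag{13}$$

The closing step is described by $y_*=y(0)-y(\ell-\varepsilon)$ and
$$A_*(b)=(y_*,y(b)-y(0))+\eta\,(p(u,v),X(b)-v).$$
Since $y_*=\varepsilon\dot\gamma(0)+O(\eta)$, we have $A_*(b)=\varepsilon\kappa(b)+O(\eta b)$ on $[0,\frac12]$. Furthermore,
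$$(y_*,y(0))=\tfrac12\big(1-r(\ell-\varepsilon)^2\big)+\tfrac12\|y_*\|^2.$$
By (7), whenever $X(b)=z$ we get
$$A_*(b)\ge(y_*,y(b))+\eta\theta/2-O(\varepsilon^2).$$

For $\frac12\le b\le\ell/2$,
$$(y_*,y(b))=r(b)\,[K(b)-r(\ell-\varepsilon)K(b+\varepsilon)]\ge0,$$
because (11) gives $K(b+\varepsilon)\le e^{-c\varepsilon/2}K(b)$. For $\ell/2\le b\le\ell-1+\varepsilon$, the same product is at least $-CK(1-2\varepsilon)=-O(\varepsilon^2)$. Thus, for small $\varepsilon$,
$$A_*(b)\ge c\varepsilon b\ \text{ on }[0,\tfrac12],\qquad A_*(b)\ge\eta\theta/4\ \text{ on }[\tfrac12,\ell-1+\varepsilon].\tag{14}$$

We now fix $\varepsilon$. The constants chosen in Steps 2 and 3 do not depend on $\ell$, which is taken large afterwards.

**Step 2. The weights.** From now on $a<b$ and $\tau=b-a$. The sum $A_0(a,b)+A_0(b,a)$ consists of products of two increments, so it is $O(\tau^2)$. With (11) and (13), this gives a constant $C_1$ such that
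$$A_0(a,b)+A_0(b,a)\ge-C_1\tau\kappa(\tau),\qquad\tau\le1.\tag{15}$$
On $[\frac14,\ell-\frac14]$ we have $\dot r=-\beta/r$. For $a,b$ in this interval, $\tau\le\ell/2$ and large $\ell$, formula (12) gives
$$A_0(a,b)+A_0(b,a)=2\beta(1-K(\tau))-\beta K(\tau)\frac{(r(a)-r(b))^2}{r(a)r(b)}\ge\beta(1-K(\tau)).\tag{16}$$

Let $\zeta:I\to[0,1]$ be smooth, equal to $1$ within distance $2$ of $\{0,\ell\}$, and equal to $0$ beyond distance $3$. Let $\mu(s)=\ell^{-1}\mu_0(s/\ell)$, where $\mu_0\ge0$ is smooth, is supported in $[\frac13,\frac23]$, and has integral one. Define
$$w(s)=\exp\Big(-\Theta\int_0^s\zeta+\Lambda\int_0^s\mu\Big),\qquad\Theta=2C_1+2.$$
Then $w\le1$ on $[0,2]$ and $w\ge e^{\Lambda-6\Theta}$ on $[\ell-2,\ell-\varepsilon]$.

By (14) and $A_0(b,0)=O(b)$, we can choose $w_*>0$ such that
$$w_*A_*(b)-|A_0(b,0)|\ge b,\qquad0\le b\le1.\tag{17}$$
The function $A_*$ is bounded uniformly in $\ell$. So we can choose $\Lambda$ such that
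$$e^{\Lambda-6\Theta}\ge4,\qquad\tfrac12e^{\Lambda-6\Theta}\min_{[\varepsilon,1-\varepsilon]}\kappa>w_*\sup|A_*|.\tag{18}$$

**Step 3. The pulses.** Choose $M$ and $\delta$ with $M\tau\ge2\Lambda\kappa(\tau)$ for all $\tau\ge0$ and $\delta\max\mu_0\le\eta\theta/4$. Then $\delta\mu\le\beta/2$. Take the pulses of Lemma 3, and let $L\ge2$ be such that their supports lie in $[-L/2,L/2]$.

We add the motions $s\mapsto u_0+q_j(s-t)\xi$, weighted by $\nu\mu(t)\,dt$. They contribute
$$A_1(a,b)=\nu\sum_j\int\mu(t)\,g(q_j(a-t))\,\dot q_j(a-t)\,[q_j(b-t)-q_j(a-t)]\,dt.$$
For large $\ell$ these motions rest at $u_0$ outside $[\ell/4,3\ell/4]$. Thus $A_1$ vanishes when its first argument lies outside this interval, and the closing step is unaffected.

We have $\mu=O(\ell^{-1})$, $\dot\mu=O(\ell^{-2})$ and $\int g(q_j)q_j\dot q_j=0$. Therefore
$$A_1(a,b),\ A_1(b,a)=O(\ell^{-2}),\qquad\tau\ge L,\tag{19}$$
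$$A_1(a,b)=O(\tau/\ell),\quad A_1(a,b)+A_1(b,a)=\mu(a)\sigma(\tau)+O(\tau^2/\ell^2),\qquad\tau\le L.\tag{20}$$
For the last estimate, note that the integrand of the sum is $\mu(t)$ times a product of two increments, and replace $\mu(t)$ by $\mu(a)$.

**Step 4. Monotonicity.** Put $A=A_0+A_1$. We claim that for large $\ell$ there is $c_\ell>0$ such that, on $I$,
$$S:=w(a)A(a,b)+w(b)A(b,a)\ge c_\ell\tau^2,\tag{21}$$
$$w_*A_*(b)+w(b)A(b,0)\ge c_\ell b.\tag{22}$$
By compactness, it suffices to prove positivity together with these bounds for small $\tau$ and small $b$. We use
$$\frac S{w(b)}=\Big(\frac{w(a)}{w(b)}-1\Big)A(a,b)+\big[A(a,b)+A(b,a)\big].\tag{23}$$

a) Let $\tau>\ell-1$. Then $A_1=0$, $w(a)\le1$ and $w(b)\ge4$. By (13), $S\ge\frac12\kappa(\ell-\tau)>0$.

b) Let $L\le\tau\le\ell-1$. By (12) and (19), both $A(a,b)$ and $A(b,a)$ equal $\beta+O(\ell^{-2})$, which is positive.

c) Let $\tau<L$ and $a\notin[\ell/5,4\ell/5]$. Then $A_1=0$, the function $w$ does not increase on $[a,b]$, and $A(a,b)\ge\kappa(\tau)/2$.

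- If $\tau\ge1$, the bracket in (23) equals $2\beta$.
- If $\tau<1$ and $a,b\in[\frac14,\ell-\frac14]$, we apply (16).
- Otherwise $\zeta=1$ on $[a,b]$, so $w(a)/w(b)-1\ge\Theta\tau$. By (15), $S/w(b)\ge\tau\kappa(\tau)$.

d) Let $\tau<L$ and $a\in[\ell/5,4\ell/5]$. Then
$$\frac{w(a)}{w(b)}-1=-\Lambda\mu(a)\tau+O(\tau/\ell^2),\qquad A(a,b)=r(a)r(b)\kappa(\tau)+O(\tau/\ell).$$
From (16), (20) and $r(a)r(b)\le2$ we obtain
$$\frac S{w(b)}\ge\mu(a)\,[\sigma(\tau)-2\Lambda\tau\kappa(\tau)]+\beta(1-K(\tau))-O(\tau^2/\ell^2).$$
The first term is nonnegative for $\tau\le1$. For $\tau\ge1$ it is at least $-\beta/2$, and $K(\tau)=0$. Since $\beta$ has order $1/\ell$, the right side is at least $c\tau^2/\ell$ for large $\ell$. This proves (21).

For $b\le1$, inequality (22) follows from (17). For $1\le b\le\ell-1+\varepsilon$, we have $A_*(b)>0$ by (14), and $A(b,0)\ge0$ by (13) and (19). For the remaining $b$, we have $A(b,0)\ge\frac12\kappa(\ell-b)$, and (18) applies.

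**Step 5. Sampling.** Fix $\ell$. Sample all motions at $s_i=i\Delta$, $i=0,\dots,N-1$, where $s_{N-1}=\ell-\varepsilon$, and extend the samples periodically.

For small $\Delta$, all steps of the motions in $U$ lie in $\Omega$. The closing step of $X$ is $(u,v)$. Combine the resulting matrices with the same weights as in $A$. By Lemma 2 and closedness of the cone, this gives $\hat A\in\mathcal C_N$, with $\hat A(0,j)=A_*(s_j)$.

For $i\ge1$, the entry $\hat A(i,j)/\Delta$ is obtained from $A(s_i,s_j)$ by two replacements. The derivative $\dot y$ is replaced by its backward difference quotient. For each motion $Y$ in $U$, the vector $G(Y)\dot Y$ is replaced by
$$\frac{p(Y(s-\Delta),Y(s))}{\Delta}=\int_0^1\partial_vp\big(Y(s-\Delta),Y(s-t\Delta)\big)\dot Y(s-t\Delta)\,dt.$$
As $\Delta\to0$, the errors of these replacements tend to zero in $C^1$, uniformly over the motions.

Put $w_0=w_*$ and $w_i=w(s_i)/\Delta$. The resulting error in (21) is a product of two increments, so it is $o(1)(s_i-s_j)^2$. The error in (22) is $o(1)s_j$. Hence (9) holds for small $\Delta$, and Lemma 2 completes the proof. ∎

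## 7. Dynamic scaling

For $\pi(u)=1/u$ we have $G=1$ and $D(z,u)=\frac12(z-u)^2$. Substituting $v/u=\psi'(t)$ in (6) gives
$$1-t\le\psi'(t)\le\sqrt{1+t^2}-t,\qquad t\in\operatorname{dom}\psi.\tag{24}$$

**Theorem 2.** *Consider the method (1)–(2) with dynamic scaling.*

1) *If (24) holds, then for every dual solution $\lambda^*$ the distance $\|\lambda^s-\lambda^*\|$ does not increase, and*
$$d(\lambda^*)-d(\lambda^s)\le\frac{\|\lambda^0-\lambda^*\|^2}{2(k_1+\dots+k_s)}.$$

2) *If (24) fails, then there are $c>0$ and $\rho>1$ with the following property. For every large $m$ there are a problem $\min\{f(x)\mid x\in\mathbb R^m_+\}$, a point $\lambda^0\ne\lambda^*$, an index $N$, and parameters $k_s=\rho^s$ for $s\le N$ and $k_{N+1}>k_N$, such that*
$$\|\lambda^N-\lambda^*\|\ge e^{cm}\|\lambda^0-\lambda^*\|,\qquad d(\lambda^*)-d(\lambda^{N+1})\ge\frac{e^{cm}\|\lambda^0-\lambda^*\|^2}{k_1+\dots+k_{N+1}}.$$
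*The function $f$ is convex with Lipschitz gradient, and the primal and dual solutions are unique.*

*Proof.* Part 1) is Proposition 1. For part 2), choose $(u,v)\in\Omega$ and $z>0$ with
$$\tfrac12(u-z)^2+p(u,v)(v-z)-\tfrac12(v-z)^2=-\theta<0.$$
We also write $z$ for any vector with all entries equal to $z$.

**Step 1. An excursion.** For a sequence $X_j$ that equals $z$ for all but finitely many $j$, put
$$P_j=p(X_{j-1},X_j),\qquad R(l)=\sum_j(P_j,X_{j+l}-z).$$
We construct a vector sequence and $\epsilon>0$ such that
$$R(l)-R(0)\ge4\epsilon\qquad\text{for all }l\ge1.\tag{25}$$
Since $R(l)=0$ for large $l$, this includes $R(0)\le-4\epsilon$.

Let the first coordinate go from $z$ to $u$ in $n$ equal steps, jump to $v$, and return to $z$ in $n$ equal steps. Its function $R_1$ vanishes for $l\ge2n$, and $R_1(0)\to-\theta$ as $n\to\infty$. For $l\ge1$,
$$R_1(l)-R_1(l-1)=\sum_jP_j(X_{j+l}-X_{j+l-1})=O(1/n),$$
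because the jump cannot occur in both factors. Fix $n$ such that $R_1(0)\le-3\theta/4$ and these increments are at least $-\theta/8$.

Let $L=6n$, $y_j=\max\{0,\min\{j,2L-j\}\}$, and $R_2(l)=\sum_j(y_j-y_{j-1})y_{j+l}$. Then $R_2(0)=L$. The increment $R_2(l)-R_2(l-1)$ equals $2L-3l$ for $l\le L$, and equals $l-2L$ for $L\le l\le2L$. Hence $R_2\ge0$ for $l\ge0$, and its first $2n$ increments are at least $L$.

It follows that $R_1+\frac\theta{4L}R_2$ is at most $-\theta/2$ at zero, increases strictly up to $l=2n$, and is nonnegative afterwards.

Now add $M$ coordinates $z+y_j\sqrt{\theta/(4LM)}$. Their total contribution tends to $\frac\theta{4L}R_2$ as $M\to\infty$. Thus (25) holds for large $M$ and some $\epsilon>0$. This excursion lasts $H=2L$ steps.

**Step 2. Reusing coordinates.** Choose an integer $Q\ge3$ with
$$\frac2Q\sum_j\|P_j\|\sum_j\|X_j-z\|\le\epsilon.$$
By Hoeffding's inequality, two random words of length $\nu$ over $Q$ letters agree in more than $2\nu/Q$ places with probability at most $e^{-2\nu/Q^2}$. Hence there are $\lfloor e^{\nu/Q^2}\rfloor$ words, any two of which agree in at most $2\nu/Q$ places. Label them $\alpha^t$, $t=1-H,\dots,N$.

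Take one block of $M+1$ coordinates for each triple consisting of a position, a letter, and a residue modulo $H$. At time $t$, the $\nu$ blocks $(i,\alpha_i^t,t\bmod H)$ start the excursion. A block rests at $z$ when it is not on an excursion. Excursions in the same block do not overlap.

This defines $\lambda^0,\dots,\lambda^{N+1}$. Put $\lambda^*=z$ and $p^a=p(\lambda^{a-1},\lambda^a)$. Separating equal and unequal starting times, we get
$$|(p^a,\lambda^b-z)-\nu R(b-a)|\le\epsilon\nu.$$

Add one more coordinate, with $\lambda^*$-component $z$, given by
$$\xi_s=\sqrt{s+s_0}\quad(s\le N),\qquad\xi_{N+1}=\xi_N/2.$$
Here $s_0$ is a constant large enough for all steps to lie in $\Omega$. For $s\le N$ we have $0<p(\xi_{s-1},\xi_s)\le C/\xi_s$. So for $a\le N$ this coordinate contributes at least $-C$ to
$$A(a,b):=(p^a,\lambda^b-\lambda^a).$$
For large $\nu$ and $1\le a\le N$, inequality (25) now gives
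$$A(a,b)\ge\epsilon\nu\quad(b>a\text{ or }b=*),\qquad A(a,b)\ge-C'\nu\quad(b<a).\tag{26}$$
The last step of $\xi$ gives $A(N+1,*)\ge c'N$.

**Step 3. The convex problem.** Choose $\rho>1+2C'/\epsilon$, and put $g_a=-p^a/k_a$ and
$$F_a=\frac{\epsilon\nu}{2k_a}\quad(a\le N),\qquad F_{N+1}=\frac{A(N+1,*)}{2k_{N+1}},\qquad F_*=0,\quad g_*=0.$$
By (26), if $k_{N+1}$ is large, then
$$F_b>F_a+(g_a,\lambda^b-\lambda^a)$$
for all distinct $a,b\in\{1,\dots,N+1,*\}$. Hence, for small $\delta>0$, the strongly convex function
$$F(\lambda)=\max_a\{F_a+(g_a,\lambda-\lambda^a)+\delta\|\lambda-\lambda^a\|^2\}$$
has value $F_a$ and gradient $g_a$ at each of these points.

Let $f$ be the convex conjugate of $F$, and let $c(x)=x$. Then $\nabla f$ is Lipschitz, $d=-F$, and the unique solutions are $x^*=0$ and $\lambda^*$. Since $\nabla f(g_s)=\lambda^s$, the points $x^s=g_s$ and $\lambda^s$ satisfy (1)–(2).

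Finally, $m=\nu QH(M+1)+1$ and $\|\lambda^0-\lambda^*\|^2=O(m)$, whereas $N$ is exponential in $m$ and $\xi_N\ge\sqrt N$. Both estimates follow. For other values of $m$, add coordinates that stay at $z$. ∎

## 8. Particular transformations

For common scaling, (6) becomes
$$\psi'(t)\ge e^{-t},\qquad(1+t)\psi'(t)\le1.$$
Thus the exponential and the logarithmic modified barrier transformations are the two extreme cases allowed by Corollary 1. The hyperbolic one, with $\psi'(t)=(1+t/2)^{-2}$, lies between them. The parabolic one, with $\psi'(t)=(1+2t)^{-1/2}$, can cycle. So can every transformation with a quadratic left branch.

After normalization, the LS and Chen–Harker–Kanzow–Smale (CHKS) transformations of [12] have, near zero,
$$\psi'(t)=1-\tanh t\qquad\text{and}\qquad\psi'(t)=1-t/\sqrt{1+t^2}.$$

**Corollary 2.** *The LS and CHKS transformations, with or without the quadratic branches used in [12], violate (6) for every scaling rule. Hence Theorem 2, part 2), applies to them under dynamic scaling, and Theorem 1 applies under every non-flat rule.*

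*Proof.* Without the branch, $\varphi'(t)\to\infty$ as $t\to2$, which violates the upper bound in (6).

With the branch, suppose that (6) holds for $p(u,v)=uG(u)\varphi'(v/u)$. Since $\varphi'''(1)=0$, expanding the upper bound at $v=u$ gives $G'\ge0$. We also have $\varphi'(t)\le Ct$ for $t\ge1$. For $u=1$ and $v\ge2$, the lower bound gives
$$\tfrac38vG(v/2)\le\frac1v\int_{v/2}^vtG(t)\,dt\le CG(1)v.$$
So $G$ has a finite positive limit at infinity.

Put $v=tu$ in the upper bound and let $u\to\infty$. We get $\varphi'(t)\le t-1$ for $t>1$. For both transformations this is false when $t$ is close to $1$. ∎

Under dynamic scaling, the exponential and the three modified barrier transformations also violate (24), for small negative $t$.

The LS transformation can be repaired by taking
$$\psi(t)=t-t^2/2\quad(t\le0),\qquad\psi(t)=t-\ln\cosh t\quad(t\ge0).$$
This function is $C^3$ and has a bounded second derivative. It satisfies (24), because for $t\ge0$
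$$1-t\le1-\tanh t\le e^{-t}\le e^{-\operatorname{arsinh}t}=\sqrt{1+t^2}-t.$$

## 9. Concluding remarks

For non-flat kernels, no other Lyapunov function can extend the convergence theory for strongly monotone problems with arbitrary parameters beyond the Bregman condition.

Both negative results use a varying parameter $k_s$. They do not decide what happens when $k_s$ is constant, as it is in [12]. The operators in Theorem 1 need not be gradients, and we have not estimated their dimension.

Under dynamic scaling, Theorem 2 shows that (24) is necessary for dimension-free bounds with arbitrary parameters. Whether every violation of (24) also produces a cycle remains open.

## References

1. Alvarez, F., Bolte, J., Brahic, O. (2004): Hessian Riemannian gradient flows in convex programming. SIAM J. Control Optim. **43**, 477–501
2. Auslender, A., Teboulle, M. (2006): Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. **16**, 697–725
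3. Auslender, A., Teboulle, M., Ben-Tiba, S. (1999): Interior proximal and multiplier methods based on second order homogeneous kernels. Math. Oper. Res. **24**, 645–668
4. Auslender, A., Teboulle, M., Ben-Tiba, S. (1999): A logarithmic-quadratic proximal method for variational inequalities. Comput. Optim. Appl. **12**, 31–40
5. Chen, C., Mangasarian, O.L. (1995): Smoothing methods for convex inequalities and linear complementarity problems. Math. Program. **71**, 51–69
6. Chen, G., Teboulle, M. (1993): Convergence analysis of a proximal-like minimization algorithm using Bregman functions. SIAM J. Optim. **3**, 538–543
7. Eckstein, J. (1993): Nonlinear proximal point algorithms using Bregman functions, with applications to convex programming. Math. Oper. Res. **18**, 202–226
8. Goujaud, B., Dieuleveut, A., Taylor, A. (2023): Counter-examples in first-order optimization: a constructive approach. IEEE Control Syst. Lett. **7**, 2485–2490
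9. Iusem, A., Svaiter, B., Teboulle, M. (1994): Entropy-like proximal methods in convex programming. Math. Oper. Res. **19**, 790–814
10. Kirszbraun, M.D. (1934): Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math. **22**, 77–108
11. Laude, E. (2026): All roads lead to Rome: path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710
12. Polyak, R.A. (2002): Nonlinear rescaling vs. smoothing technique in convex optimization. Math. Program. **92**, 197–235
13. Silva, P.J.S., Eckstein, J. (2006): Double-regularization proximal methods, with complementarity applications. Comput. Optim. Appl. **33**, 115–156
14. Silva, P.J.S., Eckstein, J., Humes, C. (2001): Rescaling and stepsize selection in proximal methods using separable generalized distances. SIAM J. Optim. **12**, 238–261
15. Taylor, A.B., Hendrickx, J.M., Glineur, F. (2017): Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345
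16. Teboulle, M. (1997): Convergence of proximal-like algorithms. SIAM J. Optim. **7**, 1069–1083
17. Tseng, P., Bertsekas, D.P. (1993): On the convergence of the exponential multiplier method for convex programming. Math. Program. **60**, 1–19
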